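\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ecc}{\mathrm{ecc}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\uq}{\underline{q}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Jordan Center Is Near-Minimax for SI Source Detection on Every Tree with Unknown Infection Probabilities and Arbitrary Monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the source of a discrete-time epidemic on a tree can be located from one snapshot of a set of monitors. The elapsed time is unknown. Each infection probability and each reporting probability is known only to lie between its own positive lower bound and one. For the susceptible-infected (SI) model with independent reports, we prove that the Jordan center of the reports is nearly minimax on every locally finite tree, for every placement of the monitors and for all lower bounds: if any estimator is within $r$ hops of the source with worst-case probability $1-\epsilon$, then the Jordan center is within $2r+1$ hops with probability at least $1-\sqrt{2\epsilon}$. The factor two is best possible. We also prove that a Jordan center is an exact maximum likelihood estimator when the time and the infection probabilities are maximized out. This extends to the susceptible-infected-recovered (SIR) model when recovered nodes can also be sampled. For the SIR model in which only infected nodes report, we prove a zero-one law, assuming bounded degrees and nondegenerate parameter bounds: either the Jordan center has an exponential error tail, or every estimator exceeds every fixed distance with worst-case probability one. On regular trees of large degree, the sparsest monitor sets that allow bounded error contain roughly the square root of the number of nodes in a ball.
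\end{abstract}

\section{Introduction}

A rumor or an infection has spread from an unknown node of a network, a few nodes have reported it, and we want to find where it began. The rates of spread vary from link to link and are rarely known. For this setting Zhu and Ying \cite{ZY13} proposed the Jordan center, the node whose largest distance to a reporting node is smallest. They showed that on infinite trees it is the root of the most likely sample path. They also showed that it is within $O(1)$ hops of the source with high probability, provided every node has at least $g_{\min}$ children, every infection probability is at least $q_{\min}>1/g_{\min}$, and every large set of infected nodes is likely to contain a report.

These results do not tell us whether the Jordan center is the right estimator. As \cite{ZY13} points out, the root of the most likely sample path need not be the most likely source, and the error can be unbounded when the observed nodes are chosen badly. When this happens, is the estimator at fault, or the data? The Jordan center of a tree is determined by two extreme reports. It ignores all other reports, all silent monitors, and anything known about the rates. One would expect that for some trees and some monitors a more careful estimator does far better.

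We show that this never happens in the SI model when the time is unknown and the parameters are known only through lower bounds. The main results are as follows.

\begin{enumerate}
\item On every tree, a Jordan center maximizes the probability of the observation over the source, the time and the infection probabilities (Theorem~\ref{th:mle}). This holds for any monotone sampling rule, and it also holds with recovery if the sample is drawn from all nodes ever infected.
\item For the SI model on every tree, with any set of independently reporting monitors, the Jordan center is minimax up to a factor two in distance and a square root in error probability (Theorem~\ref{th:minimax}). No condition on degrees, growth or monitor density is needed. One explicit quantity controls both bounds, and it also gives finite-sample confidence sets.
\item Suppose the degrees are bounded, the lower bounds on infection probabilities stay away from $0$ and $1$, and the recovery probabilities may be anywhere in $[0,\bar p]$ with $\bar p<1$. Then the same quantity decides whether the source of an SIR epidemic can be located within bounded distance. If any estimator can do so, the Jordan center does it with an exponential tail (Theorem~\ref{th:sir}).
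\end{enumerate}

Two ideas drive the proofs. First, an epidemic that is cut off at the largest possible range of a later and closer source is \emph{exactly} a mixture of heterogeneous epidemics from that source. Second, if contacts are ordered by how far they lag behind the fastest possible spread, then the farthest reports are governed by an independent percolation, whatever the parameters are.

\subsection{Related Works}

Shah and Zaman \cite{SZ11} identified the maximum likelihood source for the homogeneous SI model on regular trees. The sample path approach was introduced in \cite{ZY12}. Luo, Tay and Leng showed that it also leads to the Jordan center under limited observations \cite{LTL13} and, with conditions on the rates, in several other spreading models \cite{LTL14}. These optimality results concern a single most likely history. They do not concern the likelihood of the snapshot or the risk of an estimator.

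The closest result to Theorem~\ref{th:mle} is in \cite{ZY15}. There a Jordan center is shown to be a maximum a posteriori estimator on trees for a complete snapshot of the independent cascade model. In that model each link is tried once, so there are no random delays. The closest work to Theorem~\ref{th:minimax} is the hide-and-seek game of \cite{LTL15}, in which the source picks deterministic rates against an administrator who searches around the Jordan center. Our worst case, one fast path with slow side branches, resembles the dominant path strategy of that paper. Our lower bound, however, applies to all estimators and to random spreading. Fanti et al.\ \cite{FKOV14} hide a source by designing the spreading protocol. Confidence sets under a specified diffusion model appear in \cite{KL15,DLX21}. We are not aware of an earlier comparison between the Jordan center and the best possible estimator on arbitrary trees with arbitrary monitors.

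We use some standard tools: Le Cam's method for lower bounds, left-to-right exploration of a tree, and percolation on trees \cite{Lyo90}. The role of paths with no delay is familiar from branching random walks \cite{Bra78,DH91} and from the one-time-slot subtrees of \cite{ZY13}.

\section{A Heterogeneous SIR Model}

Let $G=(\mathcal V,\mathcal E)$ be a finite or infinite tree in which every degree is finite. Write $d$ for the hop distance, $[v,w]$ for the path from $v$ to $w$, and $B(v,s)$ for the ball of radius $s$ around $v$. Paths never repeat a node. A node is \emph{behind} a directed edge $e=(x,x')$ if its path from $x$ begins with $e$. A \emph{side edge} of a path is an edge that leaves the path, directed away from it.

We use the slotted model of \cite{ZY13}. The source $v^*$ is infected at time $0$. In each later slot, every node infected in an earlier slot and not yet recovered first contacts its susceptible neighbors, succeeding over edge $e$ with probability $q_e$. It then recovers, with probability $p_v$ for node $v$. All trials are independent. The SI model is the case $p_v\equiv0$.

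The following description is equivalent. Give each edge a transmission time $\tau_e$ and each node an infectious period $\ell_v$. These are independent and geometric on $\{1,2,\dots\}$ with parameters $q_e$ and $p_v$, where $\ell_v=\infty$ if $p_v=0$. Let $T(u)$ be the sum of $\tau_e$ over $[v^*,u]$. Node $u$ is \emph{reached} by time $t$ if $T(u)\le t$ and $\tau_e\le\ell_x$ for every edge $e=(x,x')$ of this path. It is \emph{infected} at time $t$ if in addition $t<T(u)+\ell_u$. The \emph{lag} of a path is the sum of $\tau_e-1$ over its edges.

\section{Problem Formulation}

A \emph{profile} consists of the tree, a nonempty set $M\subseteq\mathcal V$ of monitors, and lower bounds $\uq_e\in(0,1]$ for $e\in\mathcal E$ and $\us_u\in(0,1]$ for $u\in M$. An \emph{SI instance} consists of a source $v^*$, a time $t\ge0$, and parameters
\[
q_e\in[\uq_e,1],\qquad \sigma_u\in[\us_u,1].
\]
An \emph{SIR instance} also specifies the $p_v$. Each monitor $u$ is \emph{active} with probability $\sigma_u$, independently of everything else. The snapshot $Y$ is the set of active monitors that are infected at time $t$. Its elements are called \emph{reports}. Random sampling of all nodes is the case $M=\mathcal V$, and a fixed set of reliable sensors is the case $\us_u\equiv1$.

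An estimator $\hat v$ is a possibly randomized function of $Y$. It may depend on the profile and on a horizon $n\le\infty$, but not on the instance. Define
\[
\mathcal R_n(\hat v,r)=\sup\Pr\big(d(\hat v,v^*)>r\mid Y\ne\emptyset\big),\qquad
\mathcal D_n(\hat v)=\sup\E\big[d(\hat v,v^*)\mid Y\ne\emptyset\big],
\]
where the suprema run over SI instances with $t\le n$ and $\Pr(Y\neq\emptyset)>0$. Let $\mathcal R_n^*(r)$ and $\mathcal D_n^*$ be the infima over all estimators.

For a nonempty snapshot let $\ecc(v)=\max_{u\in Y}d(v,u)$ and $\rad=\min_v\ecc(v)$. The minimizers are the \emph{Jordan centers}, and $v^\dag$ denotes any one of them. If $o$ is the midpoint of a longest path between two reports and $D$ is its length, then $\ecc(v)=d(v,o)+D/2$. Hence there is one center, or there are two adjacent ones. If $c(v)$ is the center closest to $v$, then
\begin{equation}\label{eq:ecc}
\ecc(w)=\ecc(v)-d(v,w)\qquad\text{for all } w\in[v,c(v)],
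\end{equation}
and $c(v)$ lies on the path from $v$ to every report farthest from $v$.

We now define the quantity that governs the problem. For nodes $v,w$ and an integer $s\ge0$, the \emph{reference epidemic} $(v,w,s)$ is the SI instance with source $v$, time $d(v,w)+s$, $q_e=1$ on $[v,w]$, and every other parameter at its lower bound. Put
\[
\pi(v,w,s)=\Pr\big(Y\subseteq B(w,s)\big)\quad\text{in the reference epidemic }(v,w,s).
\]
This is the probability that no report rules out an epidemic started at $w$ only $s$ slots ago. Finally, let
\[
\Pi_n(r)=\sup\big\{\pi(v,w,d(w,z)):\ z\in M,\ w\in[v,z],\ d(v,w)=r,\ d(v,z)\le n\big\},
\]
with $\sup\emptyset=0$.

\section{Main Results}

\subsection{Main result 1: A Jordan center is a maximum likelihood estimator}

For this result only, we allow more general sampling. Let $I$ be the set of nodes reached by time $t$. In the SI model this is the set of infected nodes. The snapshot equals $y\subseteq I$ with probability $\Phi(y\mid I)$. Call the rule $\Phi$ \emph{monotone} if
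\[
\Phi(y\mid I')\ge\Phi(y\mid I)\qquad\text{whenever } y\subseteq I'\subseteq I .
\]
Examples are independent reporting, intersecting $I$ with any random set that is independent of the epidemic, and drawing $\min(k,|I|)$ nodes of $I$ uniformly. For a finite nonempty snapshot $y$, define the profile likelihood
\[
\mathcal L(v)=\sup\big\{\Pr\nolimits_{v,t,q}(Y=y):\ t\ge0,\ q_e\in[\uq_e,1]\big\}.
\]

\begin{thm}\label{th:mle}
Fix any tree, any lower bounds $\uq_e$, any recovery probabilities, and any monotone rule for sampling the reached nodes. If $v$ and $w$ are adjacent and $\ecc(w)<\ecc(v)$, then $\mathcal L(w)\ge\mathcal L(v)$. Consequently, $\mathcal L$ attains its maximum at a Jordan center.

Suppose in addition that the tree is infinite and has no leaves, $p_v\equiv0$, every $\uq_e<1$, and all nodes report independently with fixed probabilities in $[\sigma,1)$ for some $\sigma>0$. Then the inequality is strict, so every maximizer of $\mathcal L$ is a Jordan center.
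\end{thm}

Since the recovery probabilities and the sampling rule are arbitrary, the first part remains true if the likelihood is maximized over them too. The proof has two steps.

1) Restart the clock when $w$ is infected, and postpone the infection of each node until an epidemic from $w$ could have arrived there. Lemma~\ref{lem:restart} shows that the result is a mixture of admissible epidemics from $w$.

2) If $w$ is closer to the center than $v$ is, the postponement loses no report and adds no reached node. So the snapshot becomes at least as likely.

\subsection{Main result 2: The Jordan center is near-minimax for every profile}

\begin{thm}\label{th:minimax}
Consider the SI model with any profile and any horizon $n\le\infty$.
\begin{enumerate}
\item[(a)] For all integers $r\ge0$ and $m\ge1$,
\begin{equation}\label{eq:sandwich}
\mathcal R_n^*(r)\ge\frac m{m+1}\,\Pi_n\big(m(2r+1)\big),\qquad
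\mathcal R_n(v^\dag,r)\le\sqrt{\Pi_n(r)} .
\end{equation}
In particular,
\[
\mathcal R_n(v^\dag,2r+1)\le\sqrt{2\,\mathcal R_n^*(r)} .
\]
\item[(b)] If $\uq_e\le1-\gamma$ for all $e$, where $\gamma>0$, then $\mathcal D_n(v^\dag)\le C(1+\mathcal D_n^*)/\gamma$ for an absolute constant $C$.
\item[(c)] For $\epsilon\in(0,1)$ and every instance, the set $\{v:\pi(v,c(v),\rad)>\epsilon^2\}$ contains $v^*$ with probability at least $1-\epsilon$, given $Y\neq\emptyset$.
\end{enumerate}
\end{thm}

The factor two in (a) cannot be lowered. Take the half-line $\{0,1,2,\dots\}$ with $M=\mathcal V$, all lower bounds equal to one, and $n$ finite. With source $0$ and time $n$, the Jordan center errs by at least $\lfloor n/2\rfloor$. On the other hand, a snapshot that omits $0$ has the source as its midpoint, and the snapshot $\{0,\dots,j\}$ confines the source to $[\max(0,j-n),j/2]$. So the best estimator errs by at most $\lceil n/4\rceil$.

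The proof of (a) consists of the following steps.

1) By Lemma~\ref{lem:restart}, on an event of probability $\pi(v,w,s)$ every node of $[v,w]$ explains the snapshot at least as well as $v$ does. This gives the lower bound.

2) For the upper bound, the Jordan center may drift in any direction, and a union bound over directions would lose an exponential factor. We fix the depth of the farthest report and reveal only the contacts that could have produced a deeper one. The unrevealed contacts then contain a fresh epidemic at least as fast as the reference epidemic.

3) We spend half of the exponent of each side branch on the factor $\sqrt\pi$. The other half pays for the sum over all directions (Lemma~\ref{lem:sqrt}).

\subsection{Main result 3: A zero-one law for the SIR model}

\begin{thm}\label{th:sir}
Consider a profile with degrees at most $\Delta$ and $\gamma\le\uq_e\le1-\gamma$ for some $\gamma>0$. Fix $\bar p\in[0,1)$, and consider all SIR instances with $p_v\in[0,\bar p]$, any time $t$, and $\Pr(Y\neq\emptyset)>0$. Exactly one of the following holds.
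\begin{enumerate}
\item[(A)] $\Pi_\infty(r_0)<1$ for some $r_0$. Then there are constants $C,\eta>0$ such that, for all these instances and all $r$,
\[
\Pr\big(d(v^\dag,v^*)>r\mid Y\ne\emptyset\big)\le Ce^{-\eta r}.
\]
\item[(B)] $\Pi_\infty(r)=1$ for all $r$. Then for every estimator $\hat v$ and every $r$, the supremum of $\Pr(d(\hat v,v^*)>r\mid Y\ne\emptyset)$ over these instances is $1$.
\end{enumerate}
\end{thm}

Call a profile \emph{localizable} in case (A). This property does not depend on $\bar p$. The theorem characterizes the trees and monitor sets that allow bounded error, and we give two applications. In both, $\uq_e\equiv q\in(0,1)$ and $\us_u\equiv\sigma>0$.

The first concerns how sparse the monitors can be. Let $\mathrm{gr}(M)=\limsup_j|M\cap B(v,j)|^{1/j}$, which does not depend on $v$.

\begin{cor}\label{cor:sparse}
Consider the $(g+1)$-regular tree with $g+1\ge2(\lfloor1/q\rfloor+1)$. Every localizable monitor set has $\mathrm{gr}(M)\ge\sqrt{g/q}$, and some localizable monitor set has $\mathrm{gr}(M)\le4\sqrt{g/q}$.
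\end{cor}

Balls grow at rate $g$. So for fixed $q$ and large $g$, about $N^{1/2}$ monitors in a ball of $N$ nodes are necessary and sufficient, up to an error in the exponent that vanishes as $g\to\infty$. Such monitor sets are far from unbiased in the sense of \cite{ZY13}, since they miss arbitrarily large sets of nodes.

The second application concerns irregular trees. A \emph{branch} is the set of nodes behind a directed edge $(x,x')$, rooted at $x'$. Let $N(j)$ be the least number of nodes at level $j$ of a branch, and put $g_*=\sup_{j\ge1}N(j)^{1/j}$.

\begin{cor}\label{cor:threshold}
On an infinite tree with bounded degrees and no leaves, the profile with $M=\mathcal V$ is localizable if and only if $g_*q>1$.
\end{cor}

\subsection{Discussion: Robustness and scope}

The Jordan center uses neither the lower bounds nor the positions of silent monitors. Theorem~\ref{th:minimax} says that in the worst case this information is worth at most the stated factors, however uneven the bounds are. The confidence set does use the profile, and $\pi$ can be computed by a message-passing recursion like that of \cite{LMOZ13}. Let $\varphi(e,a)$ be the probability of no report outside $B(w,s)$ behind a side edge or later edge $e=(x,x')$, when $x$ is infected $a$ slots before the snapshot. Then $\varphi(e,0)=1$ and
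\[
\varphi(e,a)=(1-\uq_e)\,\varphi(e,a-1)+\uq_e\big(1-\us_{x'}\mathbf 1\{x'\in M\setminus B(w,s)\}\big)\prod_{e'}\varphi(e',a-1),
\]
where $e'$ runs over the edges that leave $x'$ away from $x$.

The results have limits. The lower bounds use the facts that $t$ is unknown and that the parameters may be arbitrarily close to one. We make no optimality claim when $t$ is known or the $q_e$ are confined to a narrower range. Theorem~\ref{th:mle} does not cover sampling from the currently infected nodes of an SIR epidemic, and for that model we prove the zero-one law rather than the factor two. Theorem~\ref{th:sir} needs bounded degrees, independent reports and $\bar p<1$, none of which \cite{ZY13} assumes. Finally, Theorem~\ref{th:mle} can fail on graphs with cycles. On a $6$-cycle with three consecutive reliable monitors, suppose only the outer two report. The middle monitor is the Jordan center and has likelihood $0$, while the opposite node has likelihood $1$.

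\section{Proofs}

\subsection{Proof of Theorem \ref{th:mle}}

\begin{lemma}{\bf (Restart)}\label{lem:restart}
Fix a source $v$, parameters $(q_e)$, a node $w$, and a finite subtree $K\supseteq[v,w]$. There are random parameters $q'_e\in\{q_e,1\}$ and times $\tau'_e$, both functions of $(\tau_e)$, with the following properties.
\begin{enumerate}
\item[(i)] Given $T(w)$ and $(q'_e)$, the $\tau'_e$ are independent and geometric with parameters $q'_e$.
\item[(ii)] $\tau'_e\le\tau_e$ for all $e$, and $\tau'_e=1$ on $[v,w]$. Outside $K$, $\tau'_e=\tau_e$ and $q'_e=q_e$.
\item[(iii)] For $u\in K$, the sum $T'(u)$ of $\tau'_e$ over $[w,u]$ equals $\max\{T(u)-T(w),\,d(w,u)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in K$ put $\Gamma(u)=T(u)-T(w)-d(w,u)$. Then $\Gamma(w)=0$, and $\Gamma<0$ on the rest of $[v,w]$. An edge $e=(x,u)$ not on $[v,w]$ points away from $v$ exactly when it points away from $w$. With this direction,
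\[
\Gamma(u)=\Gamma(x)+\tau_e-1\ge\Gamma(x).
\]
For such an edge of $K$, set $\tau'_e=1+\Gamma(u)^+-\Gamma(x)^+$. Set $\tau'_e=1$ on $[v,w]$ and $\tau'_e=\tau_e$ outside $K$. Then $1\le\tau'_e\le\tau_e$. Summing gives $T'(u)=d(w,u)+\Gamma(u)^+$ on $K$, which is (iii).

Let $S=\{w\}\cup\{u\in K:\Gamma(u)<0\}$. Since $\Gamma$ is nondecreasing away from $[v,w]$, the set $S$ is a subtree containing $[v,w]$. Put $q'_e=1$ on the edges of $S$ and $q'_e=q_e$ elsewhere. Then (ii) holds, and $\tau'_e=1$ on the edges of $S$.

Now condition on $S$ and on the values of $\tau_e$ on its edges. These determine $T(w)$, $(q'_e)$, and $\Gamma$ on $S$. The only constraints on the other times are
\[
\tau_e>-\Gamma(x)\qquad\text{for each edge }e=(x,u)\text{ of }K\text{ with }x\in S,\ u\notin S.
\]
Each constraint involves one edge, so the other times remain independent. On a constrained edge $\tau'_e=\tau_e+\Gamma(x)$, which is geometric with parameter $q_e$ by memorylessness. On every remaining edge $\tau'_e=\tau_e$. This proves (i).
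\end{proof}

Let $v,w$ be as in Theorem~\ref{th:mle}, and let $z\in y$ be farthest from $v$. Since $\ecc(w)<\ecc(v)$, we have $w\in[v,z]$ and $d(w,z)=\ecc(w)$. Fix $t$ and $(q_e)$, and apply Lemma~\ref{lem:restart} to the smallest subtree $K$ containing $y\cup\{v\}$. Run a second epidemic from $w$, with the times $\tau'_e$ and the same infectious periods, for $t'=t-T(w)$ slots. Let $I$ and $I'$ be the two reached sets. We claim that
\begin{equation}\label{eq:sand}
y\subseteq I\quad\Longrightarrow\quad t'\ge0\ \text{ and }\ y\subseteq I'\subseteq I .
\end{equation}

Suppose $y\subseteq I$. Then $K\subseteq I$, and $T(z)\le t$ gives $t'\ge d(w,z)=\ecc(w)$. By (iii), $T'(u)\le t'$ for all $u\in y$. No edge of $K$ is blocked by recovery in the second epidemic. Indeed, the edge $(w,v)$ has $\tau'=1$, and every other edge keeps its direction and has $\tau'\le\tau$. Hence $y\subseteq I'$.

Next let $u\in I'\setminus K$, and let $x$ be the node of $K$ closest to $u$. Both epidemics use the same times and periods on $[x,u]$, and $t'-T'(x)\le t-T(x)$ by (iii). So $u\in I$. This proves \eqref{eq:sand}.

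Monotonicity of $\Phi$ and property (i) now give
\begin{equation}\label{eq:lik}
\Pr\nolimits_{v,t,q}(Y=y)=\E\,\Phi(y\mid I)\le\E\big[\mathbf 1\{t'\ge0\}\,\Phi(y\mid I')\big]
=\E\big[\mathbf 1\{t'\ge0\}\Pr\nolimits_{w,t',q'}(Y=y)\big]\le\mathcal L(w).
\end{equation}
Thus $\mathcal L(v)\le\mathcal L(w)$. By \eqref{eq:ecc}, the eccentricity decreases at every step from $v$ to $c(v)$, so the first part follows.

Now impose the additional assumptions. Then $\Phi(y\mid I)\le(1-\sigma)^{|I|-|y|}$, so the likelihood tends to zero as $t\to\infty$, uniformly in $(q_e)$. For fixed $t$ it is a polynomial in finitely many $q_e$. Hence $\mathcal L(v)$, which is positive, is attained at some $(t,q)$ with $t\ge\ecc(v)$. Lowering $q_e$ outside $K$ only removes nodes of $I\setminus K$, so we may assume $q_e=\uq_e<1$ there.

Let $x$ be a node of $K$ behind $(w,v)$ that is farthest from $w$. It has a neighbor $u\notin K$, since there are no leaves. Either $x=v$ or $x\in y$, and in both cases $a=t-d(v,x)\ge1$. With positive probability, all times on $K$ equal $1$ and $\tau_{(x,u)}=a$. On this event $y\subseteq I$ and $u\in I\setminus I'$, so $\Phi(y\mid I')>\Phi(y\mid I)$. The first inequality in \eqref{eq:lik} is therefore strict. \hfill$\square$

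\subsection{Proof of Theorem \ref{th:minimax}}

\noindent{\bf The lower bound in (a).}
Put $r'=m(2r+1)$. Let $x_0,\dots,x_h=z$ be a path that ends at a monitor, with $r'\le h\le n$. Consider the instance with source $x_0$, time $h$, $q_e=1$ on the whole path, $\sigma_z=1$, and all other parameters at their lower bounds. Let $P$ be the law of its snapshot, and let $B=B(x_{r'},h-r')$. This instance differs from the reference epidemic $(x_0,x_{r'},h-r')$ only behind $(x_{r'-1},x_{r'})$, where no report can lie outside $B$. So
\[
P(Y\subseteq B)=\pi(x_0,x_{r'},h-r').
\]

For $0\le j\le r'$, apply Lemma~\ref{lem:restart} with $w=x_j$ and $K=B(x_0,h)$, keeping the same active monitors. Here $T(x_j)=j$. By (iii), the snapshot of the second epidemic at time $h-j$ is $Y\cap B(x_j,h-j)$. By (i), its law $Q_j$ is a finite mixture of laws of instances with source $x_j$ and time $h-j$. In each of these instances $z$ reports with probability one, so conditioning on $Y\neq\emptyset$ has no effect. Since $B\subseteq B(x_j,h-j)$,
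\[
Q_j(Y=y)\ge P(Y=y)\qquad\text{for all }y\subseteq B .
\]
No node is within $r$ hops of two of the $m+1$ nodes $x_0,x_{2r+1},\dots,x_{r'}$. Summing over their indices $j$, we obtain for any estimator
\[
(m+1)\,\mathcal R_n(\hat v,r)\ge\sum_jQ_j\big(d(\hat v,x_j)>r\big)\ge m\,P(Y\subseteq B).
\]
Taking the supremum over paths proves the first inequality in \eqref{eq:sandwich}.

\medskip
\noindent{\bf The upper bound in (a), and part (c).}
We begin with an elementary inequality.

\begin{lemma}\label{lem:elem}
For $a_1,\dots,a_k\in[0,1]$, we have $\ \sum_ja_j\prod_{l\ne j}\sqrt{1-a_l}\le1-\prod_j(1-a_j)$.
\end{lemma}

\begin{proof}
The right side equals $\int_0^1\sum_ja_j\prod_{l\ne j}(1-ua_l)\,du$. Now use $1-ua\ge(1-a)^u$ for $u\in(0,1)$, and $\int_0^1x^u\,du\ge\sqrt x$, which follows from convexity in $u$.
\end{proof}

\begin{lemma}{\bf (Square-Root Inequality)}\label{lem:sqrt}
In every SI instance, for every $h\ge0$ and $\epsilon\in[0,1]$,
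\[
\Pr\Big(\ecc(v^*)=h,\ \ \pi(v^*,w,\ecc(w))\le\epsilon^2\text{ for some }w\in[v^*,c(v^*)]\Big)\le\epsilon\Pr\big(\ecc(v^*)=h\big),
\]
where the event $\ecc(v^*)=h$ includes $Y\ne\emptyset$.
\end{lemma}

\begin{proof}
We may assume $h\le t$. Root the tree at $v^*$ and write $|x|$ for the depth of $x$. For $x\ne v^*$ and $k\ge0$, let $\xi(x,k)$ indicate whether a contact from the parent of $x$ to $x$ in slot $|x|+k$ would succeed. These variables are independent. The lag $\Lambda(x)=T(x)-|x|$ satisfies $\Lambda(v^*)=0$ and
\begin{equation}\label{eq:lag}
\Lambda(x)=\min\{k\ge\Lambda(\text{parent of }x):\ \xi(x,k)=1\}.
\end{equation}
An active monitor $u$ reports exactly when $\Lambda(u)\le t-|u|$.

{\bf Step 1: Revealing the small lags.}
Put $k_0=t-h$. Let $\mathcal F$ be generated by all $\xi(x,k)$ with $k<k_0$ and by the activity of all monitors deeper than $h$. By \eqref{eq:lag}, $\mathcal F$ determines $\min\{\Lambda(x),k_0\}$ for every $x$. It therefore determines the event $A$ that no report is deeper than $h$.

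For $1\le|x|\le h$, call the edge into $x$ \emph{open} if $\Lambda(x)<k_0$ or $\xi(x,k_0)=1$. Given $\mathcal F$, edges are open independently. By \eqref{eq:lag}, $\Lambda(x)\le k_0$ if and only if the whole path $[v^*,x]$ is open. Call an active monitor at depth $h$ a \emph{target}. The reports at depth $h$ are then exactly the targets joined to the root by open paths.

Let $\alpha(x)$ be the conditional probability, given $\mathcal F$, that a descending open path leads from $x$ to a target. Paths of length zero are allowed. For a descending edge $e=(x,x')$, let $a(e)=\Pr(e\text{ open}\mid\mathcal F)\,\alpha(x')$. Then
\begin{equation}\label{eq:alpha}
\alpha(x)=1-\prod_{e=(x,x')}(1-a(e))\quad\text{for }|x|<h,\qquad
\Pr(\ecc(v^*)=h\mid\mathcal F)=\mathbf 1_A\,\alpha(v^*).
\end{equation}

{\bf Step 2: One direction.}
Let $W$ be the set of nodes $w$ with $|w|\le h$ and $\pi(v^*,w,h-|w|)\le\epsilon^2$ that have no proper ancestor with this property. This set is not random. Let $E_w$ be the event that an open path leads from the root through $w$ to a target and that $Y\subseteq B(w,h-|w|)$. By \eqref{eq:ecc} and the sentence after it, the event in the lemma is contained in $A\cap\bigcup_{w\in W}E_w$.

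Fix $w\in W$, with path $v^*=x_0,\dots,x_r=w$, and put $B=B(w,h-r)$. Let $\mathcal S$ be the set of side edges of this path at $x_0,\dots,x_{r-1}$. On $E_w$ each $x_i$ has lag at most $k_0$. So all of the following hold.
\begin{itemize}
\item The path $[v^*,w]$ is open, and a descending open path leads from $w$ to a target.
\item Every monitor $x_i\notin B$ is inactive. Call this event $U_0$.
\item For each $e\in\mathcal S$, no open path starting with $e$ leads to a target, because a target behind $e$ lies outside $B$. Call this event $O_e$. Its conditional probability is $1-a(e)$.
\item For each $e\in\mathcal S$, leaving $x_i$ say, there would be no report outside $B$ behind $e$ if the recursion \eqref{eq:lag} were restarted at $x_i$ with the value $k_0$. This is because the recursion is monotone in its starting value. Call this event $U_e$.
\end{itemize}
The events $U_0$ and $U_e$ involve only variables $\xi(x,k)$ with $k\ge k_0$ and the activity of monitors at depth at most $h$. They are therefore independent of $\mathcal F$. A lag of $k_0$ means that $x_i$ is infected $h-i$ slots before the snapshot, exactly as in the reference epidemic $(v^*,w,h-r)$. The true parameters are at least their lower bounds, so
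\[
\Pr(U_0)\prod_{e\in\mathcal S}\Pr(U_e)\le\pi(v^*,w,h-r)\le\epsilon^2 .
\]
Given $\mathcal F$, the first event in the list, the event $U_0$, and the events $O_e\cap U_e$ for different $e$ depend on disjoint sets of independent variables. Moreover, $\Pr(U_0)\le\sqrt{\Pr(U_0)}$ and
\[
\Pr(O_e\cap U_e\mid\mathcal F)\le\min\{1-a(e),\Pr(U_e)\}\le\sqrt{(1-a(e))\Pr(U_e)} .
\]
Multiplying these bounds gives
\begin{equation}\label{eq:Ew}
\Pr(E_w\mid\mathcal F)\le\epsilon\,\Pr([v^*,w]\text{ open}\mid\mathcal F)\,\alpha(w)\prod_{e\in\mathcal S}\sqrt{1-a(e)} .
\end{equation}

{\bf Step 3: Summing over directions.}
For $|x|\le h$ define
\[
\Psi(x)=\sum_w\Pr([x,w]\text{ open}\mid\mathcal F)\,\alpha(w)\prod_e\sqrt{1-a(e)} .
\]
Here $w$ runs over the nodes of $W$ in the subtree rooted at $x$, and $e$ runs over the descending side edges of $[x,w]$ at nodes other than $w$. We show that $\Psi(x)\le\alpha(x)$ by induction from depth $h$ upward. If $x\in W$, then $\Psi(x)=\alpha(x)$, since no node of $W$ descends from another. If $x\notin W$ and $|x|=h$, then $\Psi(x)=0$. Otherwise, with $e$ and $e'$ ranging over the descending edges at $x$,
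\[
\Psi(x)=\sum_{e=(x,x')}\Pr(e\text{ open}\mid\mathcal F)\,\Psi(x')\prod_{e'\ne e}\sqrt{1-a(e')}
\le\sum_ea(e)\prod_{e'\ne e}\sqrt{1-a(e')}\le\alpha(x),
\]
by the induction hypothesis, Lemma~\ref{lem:elem} and \eqref{eq:alpha}.

By \eqref{eq:Ew}, the event in the lemma has conditional probability at most $\epsilon\mathbf 1_A\Psi(v^*)\le\epsilon\mathbf 1_A\alpha(v^*)$. Take expectations and use \eqref{eq:alpha}.
\end{proof}

Taking $w=c(v^*)$ and summing over $h$ proves (c). For (a), suppose $d(v^\dag,v^*)>r$. Then $d(c(v^*),v^*)\ge r$, so there is a node $w\in[v^*,c(v^*)]$ at distance $r$ from $v^*$. It lies on the path to a farthest report $z$, with $\ecc(w)=d(w,z)$ and $d(v^*,z)\le n$. Hence $\pi(v^*,w,\ecc(w))\le\Pi_n(r)$. Lemma~\ref{lem:sqrt} with $\epsilon^2=\Pi_n(r)$ gives the second inequality in \eqref{eq:sandwich}. The last statement of (a) follows by taking $m=1$.

\medskip
\noindent{\bf Part (b).}
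For a directed edge $e=(x,x')$, consider the SI epidemic from $x$ with all parameters at their lower bounds. Let $f_k(e,a)$ be the probability that after $a$ slots it has a report behind $e$ at distance at least $a-k$ from $x$. This is nondecreasing in $k$, and
\begin{equation}\label{eq:fmono}
f_{k+j}(e,a+j)\ge f_k(e,a)\qquad\text{for }j\ge0 .
\end{equation}

\begin{lemma}{\bf (Side Branches)}\label{lem:side}
Suppose $\uq_e\le1-\gamma$ for all $e$, and $\Pi_n(r)\le1-2\delta$ with $r\ge1$ and $\delta>0$. Let $L=r+\lceil4r/(\gamma\delta)\rceil$. Then every path $x_0,\dots,x_h$ that ends at a monitor and has $2L\le h\le n$ satisfies
\[
\prod_{0<i<L}\ \prod_{e\text{ side edge at }x_i}\big(1-f_{2L}(e,h-i)\big)\le1-\delta .
\]
\end{lemma}

\begin{proof}
Consider the reference epidemic $(v,w,s)=(x_{L-r},x_L,h-L)$. With probability at least $2\delta$ it has a report $u$ with $d(w,u)>s$. Then $d(v,u)>s-r$ and $T(u)\le s+r$, so the lag of $[v,u]$ is less than $2r$.

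If $[v,u]$ contains $x_0$, then fewer than $2r$ of the $L-r$ edges of $[v,x_0]$ have $\tau_e>1$. The number of such edges dominates $\Bin(L-r,\gamma)$, whose mean $\mu$ is at least $4r/\delta$. By Chebyshev's inequality, this case has probability at most $4/\mu\le\delta$.

Otherwise $u$ lies behind a side edge $e$ at some $x_i$ with $0<i<L$. Indeed, $u$ is not behind $(x_{L-1},x_L)$, and it is not one of the $x_i$ with $i<L$ because $s\ge L$. The passage time from $x_i$ to $u$ is at most $s+r-d(v,x_i)\le h-i$. Also $d(x_i,u)>s-(L-i)\ge h-i-2L$. So the event that defines $f_{2L}(e,h-i)$ occurs. These events are independent for different $e$, and we have shown that their union has probability at least $\delta$.
\end{proof}

Assume $\mathcal D_n^*<\infty$, and let $r_1=\lceil4(\mathcal D_n^*+1)\rceil$. Markov's inequality gives $\mathcal R_n^*(r_1)\le1/4$, so $\Pi_n(2r_1+1)\le1/2$ by (a). Lemma~\ref{lem:side} therefore applies with $\delta=1/4$ and $L=O((1+\mathcal D_n^*)/\gamma)$.

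Take a path $x_0,\dots,x_h$ that ends at a monitor, with $mL\le h\le n$. Consider the reference epidemic $(x_0,x_{mL},h-mL)$, in which $x_i$ is infected $h-i$ slots before the snapshot for $i\le mL$. For $0<i<(m-1)L$, a report behind a side edge at $x_i$ and at distance at least $h-i-2L$ from $x_i$ lies outside $B(x_{mL},h-mL)$. Apply the lemma to the subpaths that start at $x_0,x_L,\dots,x_{(m-2)L}$. They involve disjoint sets of side branches, so $\Pi_n(mL)\le(3/4)^{m-1}$. By (a),
\[
\mathcal D_n(v^\dag)\le L\sum_{m\ge0}\mathcal R_n(v^\dag,mL)\le L+L\sum_{m\ge1}(3/4)^{(m-1)/2}=O(L).
\]
This completes the proof of Theorem~\ref{th:minimax}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sir}}

In case (B), let $m\to\infty$ in the first inequality of \eqref{eq:sandwich}. This suffices because the SI instances are among the SIR instances considered.

Now assume (A). Since $\Pi_\infty(0)=1$, we have $r_0\ge1$. Take $\delta$ and $L$ as in Lemma~\ref{lem:side} with $n=\infty$, and put $\beta=\delta/(L\Delta)$. By that lemma, every path $x_0,\dots,x_h$ that ends at a monitor and has $h\ge2L$ has a side edge $e$ at some $x_i$ with
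\begin{equation}\label{eq:one}
0<i<L\qquad\text{and}\qquad f_{2L}(e,h-i)\ge\beta .
\end{equation}
In particular, there is a monitor behind $e$ whose distance from $x_i$ lies in $[h-i-2L,\,h-i]$.

A node that was infected long before the snapshot has probably recovered. We therefore need \eqref{eq:one} at all later times too.

\begin{lemma}{\bf (All Later Times)}\label{lem:later}
Let $x_0,\dots,x_h$ be a path that ends at a monitor, with $h\ge4L$. For every $a\ge h$ there is a side edge $e$ at some $x_i$, $0<i<L$, with $f_{10L}(e,a-i)\ge\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:one}, there is a monitor $u$ behind a side edge at some $x_i$, $0<i<L$, with $h-i-2L\le d(x_i,u)\le h-i$. Apply \eqref{eq:one} to the path from $x_{4L}$ back to $u$. This gives a monitor $z'$ behind a side edge at some $x_{i'}$, $3L<i'<4L$, with $d(x_{i'},u)-2L\le d(x_{i'},z')\le d(x_{i'},u)$. Since $d(x_{i'},u)=i'-i+d(x_i,u)$ and $d(x_0,z')=i'+d(x_{i'},z')$, we get
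\[
h<h+2(i'-i)-4L\le d(x_0,z')\le h+2(i'-i)<h+8L .
\]
The path $[x_0,z']$ again begins with $x_0,\dots,x_L$. Repeating the construction, we find a path that begins in this way, ends at a monitor, and has length in $[\max(h,a-8L),\,a]$. Apply \eqref{eq:one} to it and use \eqref{eq:fmono}.
\end{proof}

Fix an SIR instance and root the tree at $v^*$.

{\bf Step 1: Allowing for recovery.}
For a descending edge $e=(x,x')$, let $J(e,a,k)$ be the following event: $\tau_e=1$, and if $x$ is reached $a$ slots before the snapshot, then there is a report behind $e$ at distance at least $a-k$ from $x$. This event depends only on $\tau_e$ and the variables behind $e$. In particular, it does not depend on $\ell_x$. We claim that
\begin{equation}\label{eq:J}
\Pr(J(e,a,k))\ge\gamma(1-\bar p)^kf_k(e,a).
\end{equation}
Without recovery the probability is at least $\gamma f_k(e,a)$, because setting $\tau_e=1$ cannot remove a report. Given the transmission times and the active monitors, pick one such report $u$. It remains a report if no node on its path recovers before transmitting and $u$ does not recover before the snapshot. This requires $a-d(x,u)\le k$ specified recovery trials to fail, which proves \eqref{eq:J}.

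Choose an integer $\kappa\ge1$ such that $\Delta^j\Pr(\Bin(\kappa j,\gamma)<j)\le e^{-j}$ for all $j\ge1$. This is possible by the Chernoff bound. Put $k=(10+2\kappa)L$ and $\beta'=\gamma(1-\bar p)^k\beta$, and let $m\ge1$. Except with probability $e^{-mL}$, every node at depth $mL$ has $T\le\kappa mL$.

{\bf Step 2: Many chances along a path.}
Call a node $w$ at depth $mL$ \emph{good} if it is reached, $T(w)\le\kappa mL$, and it has a monitor descendant $z$ with $3L\le d(w,z)\le t-T(w)$. Split the path $x_0,\dots,x_{mL}$ to a good node into $m$ blocks of $L$ edges. At least $m/2$ of these blocks are crossed in at most $2\kappa L$ slots.

Consider such a block, from $x_{jL}$ to $x_{(j+1)L}$, and let $a=t-T(x_{(j+1)L})+L$. Then $a\ge d(x_{jL},z)\ge4L$. Lemma~\ref{lem:later} gives a side edge $e$ at an interior node $x=x_{jL+i}$ of the block with $f_{10L}(e,a-i)\ge\beta$. The number $t-T(x)$ exceeds $a-i$ by the lag of $[x,x_{(j+1)L}]$, which lies in $[0,2\kappa L]$. By \eqref{eq:fmono} and \eqref{eq:J}, an event $J(e,a',k)$ with the value $a'=t-T(x)$ has probability at least $\beta'$. We select one such edge in each of these blocks, by a fixed rule that depends only on $w$ and the transmission times on its path.

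{\bf Step 3: Two successes.}
Order the children of every node from left to right. Each good node has at least $m/4$ selected edges to the right of its path, or at least $m/4$ to the left. Let $w$ be the leftmost good node of the first kind, if there is one. The event that $w$ equals a given node is determined by the times and periods on the paths to that node and to the depth-$mL$ nodes on its left. The events $J$ for side edges on the right of the path involve none of these variables, and they involve disjoint branches. Conditionally on $w$ and the times on its path, they are therefore independent, each with probability at least $\beta'$. The same argument applies to the rightmost good node of the second kind.

Consequently, except with probability
\begin{equation}\label{eq:bad}
e^{-mL}+2\Pr\big(\Bin(\lceil m/4\rceil,\beta')\le1\big),
\end{equation}
all nodes at depth $mL$ have $T\le\kappa mL$, and one of the following holds.
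\begin{itemize}
\item There is no good node. Then $\ecc(v^*)<mL+3L$, since a deeper report would have a good ancestor.
\item There are two reports behind different side edges of one path, each at distance at least $t-\kappa mL-k$ from the path. Then $\rad\ge t-\kappa mL-k$. Since $\ecc(v^*)\le t$, equation \eqref{eq:ecc} gives $d(v^*,c(v^*))\le\kappa mL+k$.
\end{itemize}
In both cases $d(v^*,v^\dag)\le\kappa mL+k+1$ whenever $Y\neq\emptyset$. The bound \eqref{eq:bad} decays exponentially in $m$.

{\bf Step 4: Conditioning on a nonempty snapshot.}
If no monitor is at a distance in $[4L,t]$ from $v^*$, then the error is always at most $4L$. Otherwise apply Lemma~\ref{lem:later} with $x_0=v^*$ and $a=t$. Requiring the first $i$ edges to have $\tau_e=1$ and using \eqref{eq:J}, we get $\Pr(Y\ne\emptyset)\ge\gamma^L\beta'$. Conditioning on $Y\ne\emptyset$ therefore costs only a constant factor. \hfill$\square$

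\subsection{Proof of Corollary \ref{cor:sparse}}

Suppose $\Pi_\infty(r)<1$, and fix a monitor $z$. Let $v$ be at distance $h>3r$ from $z$, and let $w\in[v,z]$ be at distance $r$ from $v$. With probability at least $1-\Pi_\infty(r)$, the reference epidemic $(v,w,h-r)$ has a report $u$ with $h-2r<d(v,u)\le h$. The path to a given such $u$ has at least $h-3r$ edges with parameter $q$. So $u$ is infected with probability at most $\Pr(\Bin(h,q)\ge h-3r)\le h^{3r}q^{h-3r}$. Hence
\[
|M\cap B(v,h)|\ge c_1h^{-3r}q^{-h}
\]
for a constant $c_1>0$. We sum this over the nodes $v$ at distance $h$ from $z$, of which there are at least $g^h$. A monitor $u$ at distance $i$ from $z$ lies in $B(v,h)$ only if $[z,u]$ and $[z,v]$ share at least $i/2$ edges. This requires $i\le2h$, and it holds for at most $2g^{h-i/2}$ nodes $v$. Therefore
\[
2\sum_{i\le2h}|M\cap B(z,i)|\,g^{-i/2}\ge c_1h^{-3r}q^{-h}.
\]
Letting $h\to\infty$ gives $\mathrm{gr}(M)\ge\sqrt{g/q}$.

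For the construction, let $b=\lfloor1/q\rfloor+1$. Then $b\ge2$, $bq>1$ and $g+1-b\ge b$. Working outward from any node, assign heights in $\{0,1,2,\dots\}$ by the following rule. All neighbors of a node of height $0$ have height $1$. A node of height $j\ge1$ has $b$ neighbors of height $j-1$ and $g+1-b$ neighbors of height $j+1$. Let $M$ be the set of nodes of height $0$. A path of length $i$ that ends in $M$ has at most $i/2$ upward steps, so at most $2^i(b(g+1))^{i/2}$ such paths start from any node. Since $b\le2/q$, we get $\mathrm{gr}(M)\le2\sqrt{b(g+1)}\le4\sqrt{g/q}$.

Now let $v$ have height $j$, let $z$ be a monitor at distance $h\ge1$ from $v$, and let $w$ be the neighbor of $v$ on $[v,z]$. Then $h-j$ is even and nonnegative. Consider the paths from $v$ that avoid $w$, go up for $(h-j)/2$ steps, and then go down for $(h+j)/2$ steps. Each ends at a monitor outside $B(w,h-1)$. There is at least one choice at the first step and at the turn, and there are at least $b$ choices at every other step. Let $\theta>0$ be the survival probability of a branching process with offspring law $\Bin(b,q)$. One of these paths has lag zero with probability at least $(q\theta)^2$. Thus $\Pi_\infty(1)\le1-\sigma(q\theta)^2<1$. \hfill$\square$

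\subsection{Proof of Corollary \ref{cor:threshold}}

Suppose $g_*q>1$, and choose $j$ with $\mu=q^jN(j)>1$. In any branch keep $N(j)$ nodes at level $j$, then $N(j)$ nodes $j$ levels below each of them, and so on. Let $Z_i$ count the kept nodes at level $ij$ that are joined to the root of the branch by a path of lag zero. Given the past, $Z_{i+1}$ is a sum of $Z_i$ independent variables with mean $\mu$, each bounded by $N(j)$. So $\E Z_i=\mu^i$ and $\E Z_i^2\le C\mu^{2i}$, with $C$ independent of the branch. By the second moment method, there is an infinite path of lag zero with probability at least $1/C$. Every node has at least two neighbors, so $\Pi_\infty(1)\le1-q\sigma/C$.

Conversely, suppose the profile is localizable and $g_*q\le1$. Apply \eqref{eq:one} to long descending paths from the root of a branch. It shows that, for every branch and every $h$, there is a descending path of length $h$ from the root with lag at most $2L$, with probability at least $q^L\beta$.

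Next, for every $j_0$, some branch has at most $2q^{-j}$ nodes at each level $j\le j_0$. Otherwise every branch would have a level $j\in[1,j_0]$ with at least $\lambda^j$ nodes, where $\lambda=2^{1/j_0}/q$. Induction would then give $N(i)\ge\lambda^{i-j_0}$ for all $i$, and hence $g_*\ge\lambda>1/q$.

Since the degrees are bounded, a subsequence of these branches converges locally to a rooted tree with at most $2q^{-j}$ nodes at every level $j$. With probability at least $q^L\beta$, this tree has an infinite descending path of lag at most $2L$. So, for some node, the set of descendants joined to it with lag zero is infinite with positive probability. The level sizes of this set have bounded mean. However, a level of size at most $i$ is followed by an empty level with probability at least $(1-q)^{\Delta i}$. The level sizes therefore tend to infinity almost surely when the set is infinite. This contradicts Fatou's lemma. \hfill$\square$

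\section{Conclusion}

We compared the Jordan center with all other source estimators on trees, when the elapsed time is unknown and the parameters are known only through lower bounds. For the SI model it is a maximum likelihood estimator, and with independent reports it is minimax up to a factor two in distance and a square root in probability, for every tree and every set of monitors. For the SIR model with bounded degrees and nondegenerate parameter bounds, it achieves bounded error whenever any estimator does. It remains open whether the square root can be removed, and whether a constant-factor comparison holds at all distances when only the currently infected nodes of an SIR epidemic report.

\end{document}
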